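\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tabularx,tikz}
\newcommand{\op}[1]{\textsc{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}
\title{Frictionless Planar Pushing Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider planning for quasi-static planar pushing, in which convex polygons translate without rotating and touch without friction. Search on Graphs of Convex Sets (GCS) finds a plan in this model whenever one exists, but may run forever otherwise. We show that no algorithm can avoid this. There is one bounded scene, with a single square robot and finitely many convex objects, in which it is undecidable whether the robot can reach a given position. The only input is the initial offset of one object. If the robot may be a rigid hand with nine separate fingers, two square objects suffice to make reaching a given configuration undecidable. Both results allow a fixed tolerance on the goal. Both use exact geometry, including passages with zero clearance. It follows that no computable limit on plan length is safe, and that no computable domination check makes GCS search both complete and terminating. In contrast, the problem is decidable for any number of objects when all edges in the scene are axis-parallel.
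\end{abstract}

\section{Introduction}

A task planner that calls a manipulation planner needs one of two answers: a plan, or an assurance that there is none. For collision-free motion, both can be obtained in finite time \cite{canny}. The same holds for a robot that moves objects by grasping them, under controllability assumptions \cite{vendittelli,deshpande,vegabrown}. Those assumptions let the robot move freely within each of finitely many cells, which reduces planning to search on a finite graph. Pushing does not satisfy them in general, since undoing a push requires access to the other side of the object.

Chew Chia et al.\ \cite{gcsstar} model planar pushing as a Graph of Convex Sets (GCS) \cite{marcucci}, with one vertex for each contact mode. Their algorithm, GCS*, keeps a path only if it reaches some point for the first time, or more cheaply than before. They prove that it finds a plan whenever one exists. On infeasible instances, they guarantee termination only if the user limits the path length. One might hope that this limit is unnecessary. The graph is finite, the workspace is bounded and all constraints are linear, so the domination checks might eventually prune every path. Failing that, a safe limit might be computable from the scene.

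In this paper, we show that both hopes fail, because planning in this pushing model is undecidable (Theorem~\ref{thm:convex}). The scene is fixed, the robot is a single square, and the task is only to move the robot to a given position. The number of objects is a constant, which we have not tried to reduce. For a rigid hand with several separate fingers, we reduce it to two (Theorem~\ref{thm:hand}). The configuration space then has dimension six.

For an arbitrary GCS with cycles, undecidability follows from known results \cite{koiran}, because an edge constraint can impose any affine map. In pushing, the dynamics are given and we may choose only the shapes. This causes three difficulties. First, pushing a flat face to a fixed depth is an orthogonal projection, which can only shrink differences in position. Second, the robot may stop halfway through a push, back up, or go elsewhere. Third, corridors in the plane cannot cross without letting the robot turn from one into the other.

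Two observations resolve the first difficulty. If the robot pushes an oblique face until it slips past a vertex, the result is an \emph{oblique} projection, which can magnify differences. If an object resting against a wall protrudes into a corridor, it can stop the robot without being moved, so its position can be read without being disturbed. One trapezoid can therefore store an unbounded counter. We resolve the other two difficulties with sliding squares that act as one-way valves and doors (Sec.~\ref{sec:approach}).

Some oblique edges are necessary: scenes made of axis-parallel rectangles are decidable (Theorem~\ref{thm:rect}). In our first scene, every polygon is such a rectangle except for two trapezoids. We give the consequences for GCS search in Sec.~\ref{sec:gcs}. Our results concern the exact model. The constructions use passages with zero clearance, and we do not claim that they tolerate perturbed shapes, friction or rotation.

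\section{Related Work}

We review three lines of work: decidability of manipulation, computation by continuous systems, and block-pushing puzzles.

Wilfong \cite{wilfong} began the complexity study of planning among movable obstacles. Vendittelli et al.\ \cite{vendittelli} prove decidability for a translating robot that rigidly grasps translating objects, assuming that the robot's free space is open. Deshpande et al.\ \cite{deshpande} prove it for a class of prehensile task and motion planning problems. Vega-Brown and Roy \cite{vegabrown} give a polynomial-space algorithm under a condition related to controllability. They also show that planning with arbitrary semialgebraic constraints is undecidable. There the constraints are part of the input, whereas we fix one contact law. For GCS, shortest paths and shortest walks are known to be NP-hard \cite{marcucci,morozov}.

The closest earlier result is that of Reif and Sun \cite{reifsun}. They simulate a universal Turing machine by a three-dimensional mechanism with finitely many parts and conclude that motion planning with frictional linkages is undecidable. Their parts include curved surfaces, and friction transmits motion between them. We use convex polygons in the plane, without contact friction or rotation. Storing a counter or a stack in the digits of a coordinate is standard \cite{moore,koiran,asarin}, and we borrow these encodings.

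Pushing blocks on a grid is PSPACE-complete in several variants \cite{culberson,pushone}. Such puzzles have finitely many states and are therefore decidable. We take from this literature the use of one-way gadgets \cite{culberson} and the idea of building crossovers from doors \cite{ani}. We give our own gadgets and proofs, since our robot can stop anywhere. Our decidability proof adapts the region construction for timed automata \cite{alur}.

\section{Problem Formulation}

A \emph{scene} consists of finitely many convex polygons with rational vertices, confined to an axis-parallel rectangular workspace. They are grouped into bodies. The \emph{obstacles} together form one fixed body. Each of the $m$ \emph{objects} is one polygon and has a rational mobility $\mu_i>0$. The \emph{robot} is either one polygon or a \emph{hand}, a set of disjoint polygons called \emph{fingers} that translate together. One can think of the fingers as joined above the table. A \emph{configuration} $q=(q_0,\dots,q_m)$ lists the translations of the robot and the objects.

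\begin{definition}\label{def:step}
A pair of configurations $(q,q')$ is a \emph{step} if edges and forces can be chosen as follows.
\begin{enumerate}
\item[(a)] For every two polygons in different bodies, an edge of one of them, $P$, is chosen so that the other, $Q$, lies on the closed outer side of its line in both $q$ and $q'$.
\item[(b)] If $Q$ meets that edge in both $q$ and $q'$, then $Q$ receives a force $\lambda\nu$ and $P$ receives $-\lambda\nu$, where $\nu$ is the outward normal of the edge and $\lambda\ge0$. Otherwise they exchange no force.
\item[(c)] Each object satisfies $q_i'-q_i=\mu_iF_i$, where $F_i$ is the sum of the forces on it.
\end{enumerate}
A \emph{plan} is a finite sequence of consecutive steps. Bodies move linearly during each step.
\end{definition}

The robot has no equation of motion, since its actuation can balance any force. The planning problem asks whether some plan leads from a rational start configuration to a goal set, given as a rational polyhedron.

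This is the model of \cite[Sec.~5]{gcsstar} with two knot points. A choice of edges and contacts is a GCS vertex, and the steps and forces consistent with it form its convex set. A GCS edge changes the choice for one pair of polygons, and steps of length zero allow several changes in a row. Positive bounds on the forces make no difference, since steps can be subdivided.

Definition~\ref{def:step} permits a force between polygons that touch only corner to corner throughout a step. The plans we construct never use such a force, so our undecidability results also hold if it is forbidden. They hold for every choice of mobilities.

\section{Approach}\label{sec:approach}

Sections~\ref{sec:track}--\ref{sec:latch} describe the parts of the scene with a square robot, and Sec.~\ref{sec:hand} describes the scene with a hand. Near each object, $(X,Y)$ denotes local workspace coordinates.

\subsection{Tracks and Ports}\label{sec:track}

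Let the robot be an axis-parallel square $K$ of side $\rho=10^3$, centered at its position. Objects have size of order $\Lambda=10^6$ and move by only a few units.

The robot runs on a \emph{track} $\Gamma$. This is a finite union of axis-parallel segments of length at least $5\rho$, any two of which either meet only at a common endpoint or are at least $5\rho$ apart. The \emph{corridor} is $\Gamma+K$. Each object lies in its own rectilinear \emph{chamber}, far from the other chambers. The corridor approaches a chamber only along prescribed pieces of track, called \emph{ports}. The rest of the workspace is tiled with rectangular obstacles.

A port is straight, L-shaped or U-shaped. Straight ports and the middle parts of U-shaped ports have length $10\rho$, and all arms have length $5\rho$. The robot \emph{traverses} a port when it gets from one end to the other, possibly moving back and forth on the way.

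\subsection{Registers}\label{sec:register}

A \emph{register} is a translate $T+(x,y)$ of the trapezoid $T$ with vertices
\[
A=(-4\Lambda,\Lambda),\quad B=(0,0),\quad C=(2\Lambda,2\Lambda),\quad D=(-3\Lambda,2\Lambda).
\]
The inward normals of $AB$, $BC$, $CD$ and $DA$ are $(1,4)$, $(-1,1)$, $(0,-1)$ and $(1,-1)$. The chamber is the union of the unit grid squares whose interiors meet $T+[-20,20]\times[0,20]$. One of the obstacles is the \emph{floor} $[-20,20]\times[-1,0]$. The displacement $(x,y)$ will stay in $\Omega=[-1,1]\times[0,8]$. There the register touches no obstacle except the floor, and touches the floor only when $y=0$.

A register has the six ports in Table~\ref{tab:ports}. The three \op{Push} ports are placed at the points $E_0=(\Lambda/2,\Lambda/2)$, $E_3=(\Lambda,\Lambda)$ and $E_5=(3\Lambda/2,3\Lambda/2)$ of $BC$.

\begin{table}[ht]
\centering\footnotesize
\caption{The ports of a register. Positions refer to the undisplaced trapezoid $T$.}
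\label{tab:ports}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{|l|X|l|l|}
\hline
Port & Track & Precondition & Result\\
\hline
\op{Lift} & Vertical, centered at the height of $A$, entered from below. The robot's right side is on $X=-4\Lambda+1$. & $y=0$ & $(1,\,4-4x)$\\
\hline
$\op{Push}_c$ & L-shaped, with arms going right and down, for $c=0,3,5$. At the bend, the robot's upper left corner is at $E_c+(0,c)$. & $y-x\le c$ & $\left(\frac{x+y-c}{2},\frac{x+y+c}{2}\right)$\\
\hline
\op{Drop} & U-shaped, over the middle of $CD$, with arms going up. On the middle part, the robot's bottom side is on $Y=2\Lambda$. & none & $(x,0)$\\
\hline
\op{Test} & Vertical, centered at the height of $C$, entered from above. The robot's left side is on $X=2\Lambda+\frac13$. & $y=0$, $x\ne\frac13$ & \begin{tabular}[t]{@{}l@{}}$(x,0)$; blocked\\ if $x>\frac13$\end{tabular}\\
\hline
\end{tabularx}
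\end{table}

Composing the results gives four maps on the resting positions $(x,0)$:
\begin{align*}
\op{Half}&=\op{Push}_0,\op{Drop}: & x&\mapsto x/2 &&(0\le x\le1),\\
\op{Flip}_3&=\op{Lift},\op{Push}_3,\op{Drop}: & x&\mapsto 1-2x &&(0\le x\le1),\\
\op{Flip}_5&=\op{Lift},\op{Push}_5,\op{Drop}: & x&\mapsto -2x &&(|x|\le\tfrac12),\\
\op{Reset}&=\op{Lift},\op{Drop}: & x&\mapsto 1 &&(|x|\le1).
\end{align*}
For the two flips, \op{Lift} leaves the register at $(1,4-4x)$. The precondition of $\op{Push}_c$ is then $3-4x\le c$, and the new horizontal displacement is $(5-4x-c)/2$. On the stated ranges, all preconditions hold and all displacements lie in $\Omega$.

We represent a counter value $n\ge0$ by $x=4^{-n}$ and define
\begin{equation}\label{eq:counter}
\begin{gathered}
\op{Inc}=\op{Half},\op{Half};\qquad
\op{Dec}=\op{Test},\op{Flip}_5,\op{Flip}_5;\\
\op{Zero}=\op{Flip}_3,\op{Test},\op{Reset}.
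\end{gathered}
\end{equation}
\op{Inc} adds one to $n$. \op{Dec} is blocked if $n=0$ and otherwise subtracts one. $\op{Flip}_3$ sends $1$ to $-1$ and sends $(0,\frac14]$ into $[\frac12,1)$. Hence \op{Zero} is blocked if $n>0$ and otherwise restores $x=1$.

\subsection{Doors, Valves and Crossovers}\label{sec:latch}

A \emph{latch} is a square $[z,z+\Lambda]\times[0,\Lambda]$ in the chamber $[0,\Lambda+1]\times[0,\Lambda]$. It is \emph{closed} if $z=0$ and \emph{open} if $z=1$. It can have three ports.
\begin{itemize}
\item \op{Open} is U-shaped, at the middle of the left side, with arms going left. On its middle part, the robot's right side is on $X=1$.
\item \op{Close} is its mirror image on the right, with the robot's left side on $X=\Lambda$.
\item The \emph{corner port} is L-shaped, with arms going left and up. At the bend, the robot's lower right corner is at $(1,\Lambda-1)$. When entered from above, this port is called \op{Check}.
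\end{itemize}
A \emph{door} is a latch with the ports \op{Open}, \op{Close} and \op{Check}, or a mirror image of one. The robot can traverse \op{Check} only when the door is open. A \emph{valve} is a latch with one piece of track, which enters the corner port from the left, passes above the chamber, and ends by running through \op{Close}. It can be traversed in this direction only.

A \emph{network} is a finite directed graph in which an arc may be labeled by a port. A \emph{run} is a directed walk that applies the labels in order and uses no blocked arc. We will use valves to force the robot to follow a run. To draw a network without crossings, we use the \emph{crossover} in Fig.~\ref{fig:cross}.

\begin{figure}[ht]
\centering
\begin{minipage}{0.42\linewidth}\centering
\begin{tikzpicture}[x=1.25cm,y=1cm,>=stealth,font=\scriptsize,inner sep=1.5pt]
\foreach \i in {0,1,2,3,4,6}{\node (L\i) at (-1,\i) {$L_{\i}$};\node (R\i) at (1,\i) {$R_{\i}$};}
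\node (J) at (0,5) {$J$};
\foreach \p/\r in {L0/L1,L1/L2,L2/L3,L3/L4,L4/J,J/L6,R0/R1,R1/R2,R2/R3,R3/R4,R4/J,J/R6}{\draw[->] (\p)--(\r);}
\draw[->] (-.8,.92)--(.8,.92);\draw[->] (.8,1.08)--(-.8,1.08);
\draw[->] (.8,2.92)--(-.8,2.92);\draw[->] (-.8,3.08)--(.8,3.08);
\draw[->] (L1) .. controls (-1.75,.6) and (-1.75,1.4) .. (L1);
\draw[->] (R1) .. controls (1.75,1) and (1.75,1) .. (R1) [draw=none];
\draw[->] (R3) .. controls (1.75,2.6) and (1.75,3.4) .. (R3);
\foreach \i/\h/\g in {1/.45/.92,2/1.55/1.08,3/2.45/2.92,4/3.55/3.08}{
\node[draw] (d\i) at (0,\h) {$d_{\i}$};
\draw[dotted] (d\i)--(-1,\h) (d\i)--(1,\h) (d\i)--(0,\g);}
\node[draw] (d5) at (-1.6,4.5) {$d_5$};
\node[draw] (d6) at (1.6,4.5) {$d_6$};
\draw[dotted] (d5)--(-1.6,1) (d5)--(-.5,4.5) (d5)--(-.5,5.5);
\draw[dotted] (d6)--(1.6,3) (d6)--(.5,4.5) (d6)--(.5,5.5);
\end{tikzpicture}
\end{minipage}\hfill
\begin{minipage}{0.56\linewidth}\centering\footnotesize
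\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Door & \op{Check} & \op{Open} & \op{Close}\\
\hline
$d_1$ & $L_1\to R_1$ & $R_0\to R_1$ & $L_0\to L_1$\\
$d_2$ & $L_1\to L_2$ & $R_1\to R_2$ & $R_1\to L_1$\\
$d_3$ & $R_3\to L_3$ & $L_2\to L_3$ & $R_2\to R_3$\\
$d_4$ & $R_3\to R_4$ & $L_3\to L_4$ & $L_3\to R_3$\\
$d_5$ & $J\to L_6$ & $L_1\to L_1$ & $L_4\to J$\\
$d_6$ & $J\to R_6$ & $R_3\to R_3$ & $R_4\to J$\\
\hline
\end{tabular}
\end{minipage}
\caption{The crossover. Dotted lines join each door to the arcs that carry its ports. A run entering at $L_0$ leaves at $R_6$, and a run entering at $R_0$ leaves at $L_6$.}
\label{fig:cross}
\end{figure}

\subsection{A Hand with Two Objects}\label{sec:hand}

With only two objects, none can be spared for valves. We therefore encode a problem whose moves may be undone. By the Novikov--Boone theorem \cite{novikov,boone}, there is a finitely presented group $G$ in which it is undecidable whether a given word equals the identity. Let $\Sigma=\{1,\dots,s\}$ list the generators and their inverses. Let $\mathcal R$ consist of the relators and all words made of a letter followed by its inverse. A word equals the identity exactly when insertions and deletions of words in $\mathcal R$ turn it into the empty word $\varepsilon$.

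\subsubsection{Stacks.}
Put $N=2s+2$ and $\pi_j(t)=(t+2j)/N$ for $j\in\Sigma$. For a word $w=j_1\cdots j_l$, let $\pi_w=\pi_{j_l}\circ\dots\circ\pi_{j_1}$, and let $\code{w}=\pi_w(1/N)$ be its \emph{code}. The intervals $\pi_j[0,1]$ are disjoint and lie in $[2/N,1)$. By induction on the length of $u$,
\begin{equation}\label{eq:suffix}
\code{w}\in\pi_u[0,1]\iff u\text{ is a suffix of }w.
\end{equation}
Let $(\varphi_{e,1},\varphi_{e,2})$, for $e=0,\dots,k$, list the pairs
\begin{equation}\label{eq:moves}
(\mathrm{id},\mathrm{id}),\qquad(\pi_j,\pi_j^{-1})\quad(j\in\Sigma),\qquad(\pi_r,\mathrm{id})\quad(r\in\mathcal R).
\end{equation}
Let $I_{e,i}$ be the interval $[0,1]\cap\varphi_{e,i}^{-1}[0,1]$.

\subsubsection{Track.}
Set $o_1=0$ and $o_2=10$. Let $\psi_e:\mathbb R\to\mathbb R$ be the continuous, strictly increasing function that is the identity outside the two windows $[o_i-1,o_i+2]$, satisfies
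\[
\psi_e(o_i+t)=o_i+\varphi_{e,i}(t)\qquad(t\in I_{e,i}),
\]
and is affine on the two remaining parts of each window. Either $I_{e,i}$ or its image is all of $[0,1]$, so
\begin{equation}\label{eq:guard}
\xi\text{ and }\psi_e(\xi)\text{ both lie in }[o_i,o_i+1]\iff\xi\in o_i+I_{e,i}.
\end{equation}
Write $(a,b)$ for the position of the hand. \emph{Strand} $e$ is the graph $b=\gamma_e(a)$ over $[-2,18]$, where $\gamma_e(a)=4e+\psi_e(a)$ on $[-1,17]$, and straight segments join this part to the \emph{hubs} $H_0=(-2,-4)$ and $H_1=(18,4k+20)$. Each $\gamma_e$ is strictly increasing. Since $|\psi_e-\psi_{e'}|\le3$, different strands meet only at the hubs.

All fingers are axis-parallel squares of a small rational side $\eta<1/4$. One finger is a \emph{guide}. It sits in a groove, the region it sweeps as the hand moves over all strands. The rest of a rectangle around the groove is tiled with triangular obstacles.

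\subsubsection{Objects.}
The two objects are axis-parallel squares of side $100(k+10)$, far from each other and from the groove. Each is surrounded by four fingers and four \emph{pegs}, which are axis-parallel square obstacles of side $\eta$. Table~\ref{tab:hand} specifies them by the displacements $(x,y)$ of the object that they forbid. For example, the upper left corner of finger 1 is at the object's undisplaced lower right corner plus $(a,b)$. The objects are large enough that these are exactly the collision conditions whenever $|a|,|b|,|x|,|y|\le4k+25$, which covers every configuration below.

\begin{table}[ht]
\centering\footnotesize
\caption{Fingers and pegs around object $i$, with $o=o_i$.}
\label{tab:hand}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l||l|l|}
\hline
Finger & Forbids & Peg & Forbids\\
\hline
1, lower right & $x>a$ and $y<b$ & lower left & $x<o$ and $y<-2$\\
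2, upper left & $x<a-1$ and $y>b-5$ & lower right & $x>o+1$ and $y<-2$\\
3, mid-top & $y>b+1$ & upper left & $x<o+4$ and $y>4k+13$\\
4, mid-bottom & $y<b-6$ & upper right & $x>o+5$ and $y>4k+13$\\
\hline
\end{tabular}
\end{table}

As the hand climbs a strand, finger 1 lifts the object and releases it at a height that depends on $x$. Finger 2 then pushes it sideways and releases it at a position that depends on that height. The net effect is $x\mapsto\psi_e(x)+4$, and retreating undoes it. The pegs stop the hand if this would remove from a stack a word that is not on top.

\subsection{Properties of Planar Pushing}

The following theorems are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:convex}
There are a scene, a robot position $g$, and start configurations $q^{(0)},q^{(1)},\dots$ with the following properties.
\begin{enumerate}
\item[(i)] The robot is an axis-parallel square and the obstacles are axis-parallel rectangles. The objects are two trapezoids and finitely many axis-parallel squares.
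\item[(ii)] The configurations $q^{(n)}$ differ only in the horizontal offset $4^{-n}$ of one trapezoid.
\item[(iii)] It is undecidable, given $n$, whether some plan from $q^{(n)}$ takes the robot to $g$. If none does, no plan brings the robot within one robot width of $g$.
\end{enumerate}
There is also one configuration of all bodies whose reachability from $q^{(n)}$ is undecidable.
\end{theorem}

\begin{theorem}\label{thm:hand}
There are a scene with two square objects and a hand of nine square fingers, a configuration $q^*$, a number $\delta>0$, and a computable family of rational start configurations, for which it is undecidable whether some plan leads from a given start to $q^*$. If none does, no plan from that start comes within distance $\delta$ of $q^*$.
\end{theorem}

\begin{theorem}\label{thm:rect}
The planning problem is decidable for scenes in which all edges are axis-parallel, with a single robot polygon or a hand. If all vertices at the start, and those of the workspace, are integer points, and the workspace has sides at most $W$, then every reachable configuration is reachable in at most $((W+1)(m+2))^{2m+2}$ steps.
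\end{theorem}

\section{Application to Search on Graphs of Convex Sets}\label{sec:gcs}

The scene of Theorem~\ref{thm:convex} gives a finite GCS with polyhedral sets in which only the source point varies.

\begin{corollary}\label{cor:gcs}
The following hold on the instances of Theorem~\ref{thm:convex}.
\begin{enumerate}
\item[(i)] With any computable heuristic and any computable domination check, GCS* either fails to solve some feasible instance or runs forever on some infeasible one.
\item[(ii)] Every limit on path length that is computable from the instance excludes all solutions of some feasible instance.
\item[(iii)] No randomized algorithm halts with the correct verdict on feasibility with probability at least $2/3$ on every instance.
\item[(iv)] Every sound, algorithmically checkable system of infeasibility certificates leaves some infeasible instance without a certificate.
\end{enumerate}
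\end{corollary}

GCS* with exact or conservative checks solves every feasible instance \cite[Theorem~1]{gcsstar}. By (i), it therefore runs forever on some infeasible pushing instance. Part (iii) shows that sampling cannot supply a reliable stopping rule. Part (iv) covers, for example, semialgebraic invariant sets with rational coefficients that separate the start from the goal.

\section{Conclusion}

Planning is undecidable for frictionless, quasi-static pushing of translating convex polygons by one square robot. With a hand of several fingers, it is undecidable for two objects. A planner for the exact model can find every plan that exists, as GCS* does, but cannot also recognize every infeasible task. Guarantees of termination must therefore restrict the scene, as in Theorem~\ref{thm:rect}, or weaken the question. We have not settled the case of a single object, the least number of objects needed with a convex robot, or the case in which every passage has positive clearance.

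\appendix
\section{Proofs}\label{sec:proofs}

We use the following facts throughout.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Every part of a step is a step.
\item[(ii)] Two bodies that exchange a nonzero force have equal displacements in its direction. An object that receives forces only from obstacles does not move.
\item[(iii)] Consider a collision-free motion with finitely many linear pieces. Suppose that on each piece, every moving object keeps contact with the robot on one separating edge, and moves in the direction in which that contact pushes it. Then the motion can be subdivided into a plan.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The separation and contact conditions are convex in the configuration, and the forces can be scaled.

(ii) The polygon $Q$ is supported by the line of the chosen edge at both ends of the step, which gives the first claim. If all forces on an object come from obstacles, they are all orthogonal to its displacement $\Delta$. Hence $|\Delta|^2=\mu_iF_i\cdot\Delta=0$.

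(iii) Two convex polygons with disjoint interiors are separated by the line of an edge of one of them. Within a linear piece, each edge separates them during a closed interval of time. Subdivide at the ends of these intervals. For each moving object, choose its given contact and the force that produces its displacement. Set all other forces to zero. \qed
\end{proof}

\subsubsection{A square robot.}
We first show that the robot cannot leave the track, and then determine what it can do on the track.

\begin{lemma}\label{lem:confine}
Let $q$ be a collision-free configuration in which the robot is on $\Gamma$, each latch is in its chamber, and each register has displacement in $\Omega$. In every collision-free configuration close enough to $q$, the robot is on $\Gamma$ and each latch is in its chamber.
\end{lemma}
\begin{proof}
Most of each wall of a latch's chamber is bordered by obstacles. These prevent vertical motion and keep $0\le z\le1$. The floor keeps $y\ge0$ for each register.

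Take an axis direction in which $\Gamma$ does not continue from the robot's position. Without the chambers, the corresponding side of the robot would touch an obstacle along a segment of positive length, and at a port along its whole length $\rho$. At a straight or L-shaped port, and on the arms of a U-shaped port, the chamber removes less than $100<\rho$ units of this wall. On the middle part of a U-shaped port, it removes the wall facing the object. Behind that wall, however, lies a region that the object covers in all nearby collision-free configurations. For a latch this is $[1,\Lambda]\times[0,\Lambda]$. For a register it is a strip below the middle of $CD$, because $y\ge0$. So no small displacement of the robot has a positive component in the chosen direction.

If $\Gamma$ continues in two perpendicular directions, the robot touches the obstacle at the inner corner between them. No chamber meets such a corner. So no small displacement has positive components in both directions. Only displacements along $\Gamma$ remain. \qed
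\end{proof}

\begin{lemma}\label{lem:register}
Suppose the robot enters a port of Table~\ref{tab:ports}, the precondition holds, and both the register's displacement and the stated result lie in $\Omega$. However the robot moves on the port, the displacement stays on the segment between these two points. Once the robot has traversed the port, the displacement equals the result, and further motion on the port does not change it. A traversal is possible unless the port is \op{Test} and $x>1/3$, in which case it is impossible.
\end{lemma}
\begin{proof}
Only the robot and the floor can exert forces. The floor's force points up, and it requires $y=0$ at both ends of the step.

\op{Lift}. While $x<1$, the register protrudes into the corridor and the robot stays below it. The only possible contact is between the robot's upper right corner and the interior of $AB$. It pushes along $(1,4)$. A nonzero push raises the register, so the floor exerts no force and the register moves along $(1,4)$. Contact at the end of the step requires $x\le1$. The robot can pass exactly when $x=1$, which gives the result. In a step that starts with $x=1$, the robot can push only along $(1,4)$, $(1,0)$ or $(1,-1)$. Its horizontal edges cannot serve, because the register extends above and below its left vertex. A nonzero push would thus give $x>1$ and break the contact, so the register stays still.

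$\op{Push}_c$. When the robot is at distance $t$ from the bend, non-penetration reads $y-x\ge c-t$. Contact occurs only at equality, in the interior of $BC$, and pushes along $(-1,1)$. Again the floor exerts no force during a nonzero push. So $x+y$ is constant, and $y-x$ never decreases and never exceeds $c$. At the bend it equals $c$.

\op{Drop}. Contact occurs only in the interior of $CD$ and pushes down. All forces are vertical, so $x$ is constant. The register cannot rise, since it would then receive no force from the floor. On the middle part of the port, $y=0$.

\op{Test}. If $x<1/3$, there is no contact. If $x>1/3$, the robot's bottom side comes down on a segment of $CD$ of positive length. As for \op{Drop}, the register can move neither sideways nor up, and the floor keeps it from moving down. The robot cannot pass.

The traversals just described are plans by Lemma~\ref{lem:basic}(iii). \qed
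\end{proof}

\begin{lemma}\label{lem:latch}
\op{Open} and \op{Close} can always be traversed, in either direction, and doing so opens and closes the latch, respectively. For $z\in\{0,1\}$, \op{Check} leaves $z$ unchanged and can be traversed exactly when $z=1$. A valve can always be traversed forward and never backward.
\end{lemma}
\begin{proof}
All forces on a latch are axis-parallel. By Lemma~\ref{lem:basic}(ii), $z$ changes only when the robot moves horizontally and pushes the latch ahead of itself. So $z$ cannot decrease on \op{Open} or on the corner port, cannot increase on \op{Close}, and is constant on the vertical arm of the corner port. The middle part of \op{Open} and the bend of the corner port are collision-free exactly when $z=1$. The middle part of \op{Close} is collision-free exactly when $z=0$. A robot arriving along a horizontal arm can push the latch to the required position. This proves all claims except that about backward traversal.

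A robot going backward through a valve must get from the middle part of \op{Close} to the bend of the corner port. When it last leaves the former, $z=0$. It then approaches the bend along the vertical arm, so $z$ remains $0$ and the bend is blocked. \qed
\end{proof}

\begin{lemma}\label{lem:cross}
Suppose $d_2$ and $d_4$ are open. A run entering the crossover at $L_0$ can leave at $R_6$ but not at $L_6$. A run entering at $R_0$ can leave at $L_6$ but not at $R_6$. When a run leaves, $d_2$ and $d_4$ are open. The crossover and its doors can be drawn in a disk without crossings, with $L_0,R_0,R_6,L_6$ on the boundary in this order.
\end{lemma}
\begin{proof}
A run from $L_0$ closes $d_1$, so it cannot go to $R_1$ and must continue to $L_2$. It opens $d_3$ and arrives at $L_3$. It may visit $R_3$ and open $d_6$ there. Going to $R_3$ closes $d_4$, so the run cannot continue to $R_4$, but it can return through $d_3$. It then goes to $L_4$, which opens $d_4$, and to $J$, which closes $d_5$. The exit $L_6$ is now blocked, and $R_6$ is available if $d_6$ was opened.

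A run from $R_0$ opens $d_1$. It may visit $L_1$ and open $d_5$ there. Going to $L_1$ closes $d_2$, so the run must return through $d_1$. It then goes to $R_2$, which opens $d_2$, and to $R_3$, which closes $d_3$. It must continue through $d_4$ to $R_4$ and then to $J$, which closes $d_6$. The exit $R_6$ is now blocked, and $L_6$ is available if $d_5$ was opened.

Going around a door in the direction in which \op{Check} is traversed, one meets \op{Check}, \op{Open} and \op{Close} in this order. This is the only constraint on a drawing, since the door may be mirrored and the last two ports work in either direction. Figure~\ref{fig:cross} satisfies it, clockwise for $d_1,d_2,d_6$ and counterclockwise for $d_3,d_4,d_5$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:convex}]
A two-counter machine has finitely many states, one of which halts. Every other state either increments a counter and moves to a given state, or branches on whether a counter is zero and decrements it if it is not. There is such a machine $M$ for which it is undecidable whether $M$ halts from counter values $(n,0)$ \cite[Ch.~14]{minsky}. We turn $M$ into a scene in four stages.

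\emph{Program.} Take one register for each counter and one node for each state. Replace each transition by a chain of arcs that spells out \op{Inc}, \op{Dec} or \op{Zero} from~\eqref{eq:counter}. From the halting state, add a chain that applies \op{Reset} to both registers and ends at a goal node. Start the registers at $(4^{-n},0)$ and $(1,0)$. By Sec.~\ref{sec:register}, every run meets all preconditions and stays in $\Omega$. A run that takes the wrong branch is blocked before it reaches the next state. So some run reaches the goal node exactly when $M$ halts.

\emph{Sharing ports.} A register has only one copy of each port, but the port may label many arcs. For each register port, add nodes $p,p'$ and one arc $p\to p'$ with that label. For each old arc $u\to v$ with that label, add a node $w$ and an initially closed door $d$, and replace the arc by
\[
u\xrightarrow{\ \op{Open}\ d\ }p,\qquad p'\xrightarrow{\ \op{Check}\ d\ }w\xrightarrow{\ \op{Close}\ d\ }v.
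\]
All these doors are closed whenever the run is at an old node. At $p'$ exactly one is open, so the run resumes at the right place. Each port now labels exactly one arc.

\emph{Removing crossings.} Place the objects in the plane. Draw the arcs as curves that run through their ports in the required direction, otherwise avoid the chambers, and have finitely many simple crossings away from the ports. Subdivide the arcs so that each crossing involves two unlabeled arcs with no other crossing. Replace each crossing by a crossover with all doors initially open. By Lemma~\ref{lem:cross}, this does not change whether the goal node is reachable.

\emph{Building the scene.} Put a valve on each unlabeled arc, and one before and one after each labeled port. Replace each node by a small tree of maximum degree three. The result is a plane drawing. Outside the ports, redraw it with axis-parallel segments and with the spacing required in Sec.~\ref{sec:track}. This is possible because the ports of an object are far apart, so their ends can be led out to an arbitrarily large surrounding box, and the rest can be drawn on an arbitrarily coarse grid. Let $g$ be the end of a dead-end segment attached to the goal node, and start the robot at the node of the initial state. This defines the track, the obstacles and $q^{(n)}$, and gives (i) and (ii).

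If $M$ halts, the robot can follow a run to $g$ by Lemmas~\ref{lem:register} and~\ref{lem:latch}. Conversely, take any plan, and consider the longest initial part of its motion during which the robot is on $\Gamma$ and the latches are in their chambers. Removing the valves splits the track into \emph{rooms}, each of which is a node or contains a single port. Objects that the robot does not touch stay still, by Lemma~\ref{lem:basic}(ii). By Lemma~\ref{lem:latch}, the robot changes rooms only by traversing a valve forward. So it can get from the room of a port to another room only by traversing that port. By induction and Lemmas~\ref{lem:register} and~\ref{lem:latch}, the rooms it visits form a run, possibly with an unfinished last arc, and the registers stay in $\Omega$ throughout. By Lemma~\ref{lem:confine}, this initial part is the whole motion. If $M$ does not halt, the robot therefore never enters the goal room and stays at least $5\rho$ from $g$. This proves (iii).

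Finally, the plan for a halting run ends with both registers at $(1,0)$ and every latch open or closed. There are finitely many such configurations with the robot at $g$. If reachability of each were decidable, then so would be halting. \qed
\end{proof}

\subsubsection{Two objects.}
We use the notation of Sec.~\ref{sec:hand} and the maximum norm. Let $U_0$ and $U_1$ be the closed balls of radius $1/2$ around the hubs.

\begin{lemma}\label{lem:groove}
For small enough $\eta$, the hand stays in the union of $U_0$, $U_1$ and the strands, and no finger touches a peg.
\end{lemma}
\begin{proof}
Since the strands meet only at the hubs, we can choose $\eta$ so that each point outside $U_0\cup U_1$ is within $\eta$ of at most one strand. Suppose the guide fits in the groove at such a point $(a,b)$. Its upper left corner is covered by a copy of the guide at a strand point $(a',b')$ with $a'\le a$ and $b'\ge b$. Its lower right corner is covered by a copy at a strand point $(a'',b'')$ with $a''\ge a$ and $b''\le b$. Both points are within $\eta$ of $(a,b)$, so they lie on one strictly increasing strand. Hence both equal $(a,b)$.

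Finger 1 can touch a peg only if $(a,b)$ is within $\eta$ of $(o_i+1,-2)$. Finger 2 can do so only within $\eta$ of $(o_i+5,4k+18)$. Neither happens, since $a\ge0$ implies $b\ge-1$, and $a\le16$ implies $b\le4k+16$. The other fingers are far from all pegs. \qed
\end{proof}

Fix an object and write $o=o_i$. All forces on it are axis-parallel. By Lemma~\ref{lem:basic}(ii), a coordinate can change only when a finger pushes in that direction. This gives four rules. In each, the condition on the right, or one of its two alternatives, holds throughout the step:
\begin{equation}\label{eq:rules}
\begin{aligned}
x\text{ decreases}&\implies x=a\text{ and }y\le b,\\
x\text{ increases}&\implies x=a-1\text{ and }y\ge b-5,\\
y\text{ increases}&\implies(y=b\text{ and }x\ge a)\text{ or }y=b-6,\\
y\text{ decreases}&\implies(y=b-5\text{ and }x\le a-1)\text{ or }y=b+1.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:strand}
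Fix a strand $e$ and $\xi\in[o-1,o+2]$. Put $h=\gamma_e(\xi)$ and $\xi'=\psi_e(\xi)+4$. Every step of the hand along strand $e$, in either direction, preserves the following condition:
\[
\begin{array}{lll}
\textup{(I)}&\text{if }a\le\xi, &\text{then }x=\xi\text{ and }b\le y\le h;\\
\textup{(II)}&\text{if }\xi\le a\le\xi'+1,\ &\text{then }y=h\text{ and }\max(\xi,a-1)\le x\le\min(\xi',a);\\
\textup{(III)}\ &\text{if }a\ge\xi'+1, &\text{then }x=\xi'\text{ and }h\le y\le b-5.
\end{array}
\]
\end{lemma}
\begin{proof}
We have $\xi<\xi'$ and $\xi'+1\in[o+4,o+7]$, where $\psi_e$ is the identity. So $\gamma_e(\xi'+1)=h+5$. At $a=\xi$, both (I) and (II) say $(x,y)=(\xi,h)$. At $a=\xi'+1$, both (II) and (III) say $(x,y)=(\xi',h)$. By subdividing, we may assume that the step stays in one of the three ranges. We may also assume that the hand moves, since otherwise nothing does by~\eqref{eq:rules}. The coordinates $a$ and $b$ then change with the same sign.

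\emph{Range} (I). At the start $x\ge a$, so $x$ does not increase. If it decreases, then $a=\xi$ and $y=b$ at the start, and the hand retreats. Keeping $y\le b$ then requires $y$ to decrease, which~\eqref{eq:rules} forbids when $y=b$. So $x=\xi$. Finger 1 enforces $y\ge b$ while $a<\xi$, and by continuity also at $a=\xi$. If $y$ increases, it ends at a value at most $b\le h$.

\emph{Range} (III). At the start $x\le a-1$, so $x$ does not decrease. If it increases, then $a=\xi'+1$ and $y=b-5$ at the start, and the hand advances. Keeping $y\ge b-5$ then requires $y$ to increase, which~\eqref{eq:rules} forbids when $y=b-5$. So $x=\xi'$. Finger 2 and continuity give $y\le b-5$. If $y$ decreases, it ends at a value at least $b-5\ge h$.

\emph{Range} (II). At the start $b-5\le y\le b$. If $y$ increases, then $y=b$, so $x=a=\xi$ at the start and the hand advances. Keeping $x\ge a$ requires $x$ to increase, which is forbidden when $x=a$. If $y$ decreases, then $y=b-5$, so $x=a-1=\xi'$ at the start and the hand retreats. Keeping $x\le a-1$ requires $x$ to decrease, which is forbidden when $x=a-1$. So $y=h$. Fingers 1 and 2 and continuity give $a-1\le x\le a$. Finally, $x$ can decrease only to $a\ge\xi$ and increase only to $a-1\le\xi'$. \qed
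\end{proof}

Define the \emph{value} of object $i$ to be $x-o_i$ when the hand is in $U_0$, and $x-o_i-4$ when it is in $U_1$.

\begin{lemma}\label{lem:values}
While the hand is in $U_0$ or $U_1$, both values are constant and lie in $[0,1]$. If the hand leaves a ball and returns without visiting the other, the values are unchanged. It can get from $U_0$ to $U_1$ along strand $e$ exactly when each value $t_i$ lies in $I_{e,i}$, and the new values are $\varphi_{e,i}(t_i)$. It can get from $U_1$ to $U_0$ along strand $e$ exactly when each $t_i$ lies in $\varphi_{e,i}(I_{e,i})$, and the new values are $\varphi_{e,i}^{-1}(t_i)$.
\end{lemma}
\begin{proof}
In $U_0$, finger 3 gives $y<-2$, so the lower pegs give $x\in[o,o+1]$. In $U_1$, finger 4 gives $y>4k+13$, so the upper pegs give $x\in[o+4,o+5]$. In both cases $x\notin\{a,a-1\}$, so $x$ is constant by~\eqref{eq:rules}.

When the hand leaves $U_0$ on strand $e$, condition (I) holds with $\xi=x$, by finger 1 and because $y<-2<h$. When it leaves $U_1$, condition (III) holds with $\xi=\psi_e^{-1}(x-4)$, by finger 2 and because $y>4k+13>h$. By Lemma~\ref{lem:groove}, the hand stays on this strand until it next enters a ball. By Lemma~\ref{lem:strand}, we then have $x=\xi$ in $U_0$ and $x=\psi_e(\xi)+4$ in $U_1$. If the hand has changed balls, both $\xi$ and $\psi_e(\xi)$ lie in $[o,o+1]$. With~\eqref{eq:guard}, this gives the necessity of the conditions and the new values.

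Conversely, suppose $\xi$ and $\psi_e(\xi)$ lie in $[o,o+1]$ for each object. As the hand advances, finger 1 lifts the object to $(\xi,h)$. Finger 2 pushes it to $(\xi',h)$ while $a$ goes from $\xi+1$ to $\xi'+1$. Finger 4 lifts it once $b=h+6$. As the hand retreats, finger 2 lowers the object to $(\xi',h)$. Finger 1 pushes it to $(\xi,h)$ while $a$ goes from $\xi'$ to $\xi$. Finger 3 lowers it once $b=h-1$. At all other times it rests. These motions satisfy (I)--(III) and $b-6\le y\le b+1$, so they avoid the fingers. They avoid the pegs because $0\le h\le4k+11$. They are plans by Lemma~\ref{lem:basic}(iii). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hand}]
For a word $w$, start with the hand at $H_0$, both objects at $y=-3$, and values $(\code{w},\code{\varepsilon})$. Let $q^*$ be this configuration for $w=\varepsilon$.

By Lemma~\ref{lem:values} and~\eqref{eq:suffix}, whenever the hand is in a ball, the values are the codes of two words $u$ and $v$. Call $u$ followed by the reversal of $v$ the \emph{tape}, and call the boundary between the two parts the \emph{head}. The first pair in~\eqref{eq:moves} lets the hand change hubs without changing the words. The pairs of the second kind move the head by one letter in either direction and preserve the tape. The pairs of the third kind insert or delete a word of $\mathcal R$ just before the head.

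So the tape always equals $w$ in $G$, and every sequence of insertions and deletions can be carried out. If $w$ is the identity, the hand can empty the tape and return to $H_0$, where finger 3 leaves both objects at $y=-3$. This is $q^*$. If $w$ is not the identity, then whenever the hand is in $U_0$, one of the words is nonempty. Its code is at least $2/N$, whereas $\code{\varepsilon}=1/N$. No plan then comes within $\delta=1/(2N)$ of $q^*$. Deciding reachability would thus decide the word problem of $G$. \qed
\end{proof}

\subsubsection{Axis-parallel scenes.}
Here only the order of the fractional parts of the coordinates matters.

\begin{proof}[of Theorem~\ref{thm:rect}]
Scale the scene so that the integrality assumption holds, and measure translations from the start, which becomes $q=0$. Let $\theta:\mathbb R\to\mathbb R$ be any increasing bijection with $\theta(0)=0$ and $\theta(t+1)=\theta(t)+1$. We claim that applying $\theta$ to all horizontal coordinates of $q$ and $q'$ maps a step to a step.

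The separation, contact and workspace conditions compare a coordinate, or a difference of two coordinates on the same axis, with an integer. These comparisons are preserved. Now join two bodies if they exchange a nonzero horizontal force. Within a connected component, the horizontal coordinates differ by integers, and these integers are the same in $q$ and $q'$. So all its bodies have one horizontal displacement $\Delta$ before $\theta$ is applied, and one displacement $\Delta'$ of the same sign afterwards. Multiply the horizontal forces in the component by $\Delta'/\Delta$, or by $1$ if $\Delta=0$. Then Def.~\ref{def:step}(c) holds again, which proves the claim. The same holds for the vertical coordinates.

These maps generate a group that fixes the start. Hence the set $S_l$ of configurations reachable in at most $l$ steps is a union of orbits. An orbit is determined by two data for each of the $2m+2$ coordinates: its integer part, and the rank of its fractional part among $0$ and the fractional parts on the same axis. So there are at most $Z=((W+1)(m+2))^{2m+2}$ orbits. The sets $S_l$ increase, and they remain constant once $S_{l+1}=S_l$. Thus $S_Z$ contains every reachable configuration. Whether it meets the goal is decided by one linear program for each choice of edges and contacts in $Z$ steps. \qed
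\end{proof}

\subsubsection{Consequences for search.}
Each part of the corollary reduces to Theorem~\ref{thm:convex}.

\begin{proof}[of Corollary~\ref{cor:gcs}]
GCS* returns only feasible paths, so a version contradicting (i) would decide feasibility. A limit contradicting (ii) would decide it by finitely many linear programs. Given an algorithm contradicting (iii), enumerate the finite sequences of random bits on which it halts until one verdict has accumulated probability above $1/2$. This eventually happens, and that verdict is correct. Given a system contradicting (iv), enumerate paths and certificates in parallel until a feasible path or a valid certificate appears. In each case we obtain a decision procedure, contrary to Theorem~\ref{thm:convex}. \qed
\end{proof}

\end{document}
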